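# High-rate Gallager codes on a cactus: a staircase of failure states

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recursion describing probability propagation decoding of a regular Gallager code over the binary symmetric channel is commonly expected to have only one stable failure state. This is shown to be false for suitable large degrees. Take $C$ checks per bit and $K=B^C$ bits per check, with $B$ a sufficiently large fixed integer and $C\to\infty$. At suitable noise levels, at least of order $(C/\ln C)^{1/4}$ failure states coexist, each stable within the class of symmetric (Nishimori) field distributions. The asymptotic bit error probability of the decoder, which uses the true noise level, has at least of order $(C/\ln C)^{1/2}$ discontinuities. Each state is attached to an integer bit-flipping threshold.

---

Shannon's theory [1] fixes how much noise an error-correcting code can withstand, but a practical decoder may stop well short of that limit. For the sparse parity-check codes of Gallager [2,3] the standard decoder is probability propagation (PP), also called belief propagation. Its behaviour on long codes is governed by a recursion for the distribution of messages, known as density evolution [4,5]. The decoder fails by becoming trapped at a fixed point of this recursion, so it is basic to ask how many such traps there are.

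Statistical physics treats decoding as a problem of Ising spins in random fields [6]. Vicente, Saad and Kabashima [7] obtained the recursion for regular codes on the binary symmetric channel (BSC) by solving this model on a Husimi cactus. From numerical iteration they reported, for connectivity $C\ge3$, one bifurcation at a noise level $f_s$, which creates one stable failure state and one unstable state. Montanari and Urbanke [8, section 4] likewise state the expectation that a regular ensemble has a unique stable fixed point besides perfect decoding.

On the erasure channel this picture is a theorem for all regular ensembles, although irregular ones can have several transitions [9]. On general symmetric channels, uniqueness is known among sufficiently noisy fixed points [10,11]. It is also known for the non-trivial fixed point of the corresponding model with pair interactions [12]. Several stable branches have been found for quantised min-sum decoding of an irregular ensemble [13]. We know of no published proof or counterexample for regular codes, the BSC and exact PP.

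In this letter we show that the number of stable failure states in that setting is unbounded, and so is the number of jumps in the PP error curve. The examples have large connectivity and checks whose weight is at least exponential in it. Their rate is therefore close to one, a regime studied for erasure and verification decoding in [14]. We first construct a ladder of approximate fixed points, modelled on Gallager's hard-decision algorithm [2]. We then show that they carry true attractors of the recursion, and finally that the decoder cannot pass through them continuously.

We consider a regular code with $C\ge3$ checks per bit and $K$ bits per check, on a BSC with flip probability $f$. Put
$$n=C-1,\qquad d=K-1,\qquad \ell(p)=\ln\frac{1-p}{p},\qquad h=\ell(f).$$
In terms of log-likelihood ratios, which are twice the fields of [7], one generation of the cactus is
$$X=h\zeta+\sum_{l=1}^{n}Y_l,\qquad \tanh\frac{Y'}2=\prod_{i=1}^{d}\tanh\frac{X_i}2. \tag{1}$$
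Here $\zeta=-1$ with probability $f$ and $\zeta=1$ otherwise. The $Y_l$ and $X_i$ are independent copies of $Y$ and $X$.

A field is *symmetric* if it is generated by drawing $p\in[0,1/2]$ from some law $\mu$ and setting $Y=\sigma\ell(p)$, where the sign $\sigma$ is negative with probability $p$. The fields of PP are symmetric and (1) preserves this property. So (1) defines a map $T_f$ on probability laws on $[0,1/2]$, which we give the weak topology.

Write $\pi(\mu)=\mathbb Ep$, $a=1/(1+e^{|X|})$ and $a*a'=a+a'-2aa'$. The output of a check, its mean, and the bit error probability at the centre of the cactus satisfy
$$p'=a_1*\cdots*a_d,\qquad 1-2\pi(T_f\mu)=(1-2\mathbb Ea)^d,\qquad p_b=\mathbb E\min(a,p), \tag{2}$$
with $a$ and $p$ independent. Perfect decoding is the point mass $\delta_0$, and any other fixed point is a *failure state*. We call it *stable* if it has an invariant neighbourhood on which $T_f$ is a strict contraction, in a metric inducing the weak topology.

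We use the following standard facts [4; 5, chapter 4; 11, section II]. Write $\mu\preceq\nu$ ($\nu$ is degraded) if $\mathbb E_\mu\phi\le\mathbb E_\nu\phi$ for every continuous, non-decreasing, concave $\phi$. Both steps of (1) are continuous and order-preserving in $(f,\mu)$. Iteration from $\delta_{1/2}$ converges to a fixed point $\mu^{\rm PP}_f$, which increases with $f$ and is degraded with respect to every other fixed point. Its error probability $p_b^{\rm PP}(f)$ is that of PP on a random regular code, when first the length and then the number of iterations tend to infinity. The threshold $f_s$ is the supremum of the $f$ with $\mu_f^{\rm PP}=\delta_0$.

**Theorem.** *There are absolute constants $A,c>0$ with the following property. Suppose that*
$$\kappa=\frac{\ln d}{n}\ge A\qquad\text{and}\qquad \Omega=\frac{ne^{-\kappa}}{\ln n}\ge A. \tag{3}$$

*(a) For all $f$ in some open interval, $T_f$ has at least $c\,\Omega^{1/4}$ stable failure states, with pairwise different bit error probabilities.*

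*(b) The function $p_b^{\rm PP}$ has at least $c\,\Omega^{1/2}$ discontinuities in $(f_s,1/2)$.*

For $K=B^C$ with a fixed integer $B\ge e^A$ one has $\kappa\ge A$ and $\Omega\sim C/(B\ln C)$, which gives the statement in the abstract. Table 1 shows the contrast with the erasure channel.

*Table 1. Regular codes on two channels.*

| | Erasure channel, all degrees [9] | BSC, under (3) |
|---|---|---|
| Coexisting stable failure states | at most 1 | at least $c\,\Omega^{1/4}$ for some $f$ |
| Jumps of the PP error curve | at most 1 | at least $c\,\Omega^{1/2}$ |

The mechanism is as follows. The error probability $p'$ of a check is nearly a sum of very many tiny terms, so almost all check fields have the same magnitude, close to $\kappa$. The field on a bit is then close to a lattice of spacing $2\kappa$, and a flipped bit is corrected when at most $j$ of its checks mislead it, for some integer $j$. Raising $j$ by one corrects an extra fraction $q$ of the errors. This adds about $q$ to every check field, and moves the lattice by about $nq$. Where $nq$ is close to $2\kappa$, many consecutive values of $j$ are self-consistent.

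To make this precise we work with the field $L=S-h$ on a flipped bit, where $S=\sum_lY_l$. Symmetry gives $\mathbb EG(S)=\mathbb E[e^{-S}G(-S)]$ for bounded $G$ vanishing at $+\infty$. Apply this to the term $\zeta=1$ of (1), and use $(1-f)e^{-S}=fe^{-L}$. For bounded $\chi$ the result is
$$\mathbb E[a\,\chi(a)]=f\,\mathbb E\Big[\min(1,e^{-L})\,\chi\Big(\frac1{1+e^{|L|}}\Big)\Big]. \tag{4}$$
This holds for independent symmetric $Y_l$, whether or not they have the same law.

Throughout, $O(\cdot)$ hides absolute constants, and $o(1)$ tends to zero uniformly as $\min(\kappa,\Omega)\to\infty$. All assertions are for $A$ large enough. Set
$$D=ne^{-\kappa},\qquad \beta=\Omega^{-1/2},\qquad \varepsilon=2\kappa/n. \tag{5}$$
Then $\beta^2D=\ln n$, $n\ge e^\kappa$, $\varepsilon\le2\beta^2$ and $\varepsilon D=o(1)$. Both $e^{D}$ and $d=e^{\kappa n}$ exceed any fixed power of $n$.

We begin with the ladder. Let $b(k,\pi)=\binom nk\pi^k(1-\pi)^{n-k}$ and $Q(j,\pi)=\sum_{k\le j}b(k,\pi)$. For integers $0\le j\le3D$ define $y_j,\pi_j,g_j,Q_j,f_j$ by
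$$y_j=\ell(\pi_j)=\frac{\ln d}{n-2j-3/2},\qquad (1-2g_j)^d=1-2\pi_j,\qquad Q_j=Q(j,\pi_j),\qquad f_j=\frac{g_j}{1-Q_j}. \tag{6}$$
Thus $f_j$ is the noise level at which correcting a fraction $Q_j$ of the errors leaves the checks with error probability $\pi_j$.

We have $\kappa\le y_j=\kappa+o(1)$. The first differences of $y_j$ are $(1+o(1))\varepsilon$, and its second differences are $O(\varepsilon^2)$. As functions of $u=e^{-y}$, the ratios $\pi/u$ and $dg/u$ are analytic for $|u|\le1/2$, bounded there uniformly in $d$, and equal to 1 at $u=0$. Hence $y+\ln\pi$ and $y+\ln(dg)$ are $O(e^{-y})$, as are their first two derivatives in $y$. It follows that
$$n\pi_j=(1+o(1))D,\qquad dg_j=(1+o(1))\pi_j,\qquad \ln\frac{\pi_j}{\pi_{j+1}},\ \ln\frac{g_j}{g_{j+1}}=(1+o(1))\varepsilon, \tag{7}$$
and that each of the last two quantities changes by $O(\varepsilon^2)$ from $j$ to $j+1$.

We also need the binomial identities
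$$\frac{b(k+1,\pi)}{b(k,\pi)}=1+\frac{(n+1)\pi-k-1}{(k+1)(1-\pi)},\qquad \frac{\partial\ln b(k,\pi)}{\partial\ln\pi}=\frac{k-n\pi}{1-\pi},\qquad \frac{\partial Q(j,\pi)}{\partial\pi}=-\frac{n-j}{1-\pi}\,b(j,\pi). \tag{8}$$
Suppose $n\pi=(1+o(1))D$ and $|k-n\pi|=O(\beta D)$. By (8), changing $k$ by one, or $\ln\pi$ by $O(\varepsilon)$, multiplies $b(k,\pi)$ by $1+O(\beta)$.

**Lemma 1.** *Let $s_j=\varepsilon^{-1}\ln(f_j/f_{j+1})$ and $\theta\in\{0,1/100\}$. There is a first index $J$ with $s_J\le\theta$. It satisfies $J=(1+o(1))D$ and $J\le n\pi_J$. For $0\le j\le J+1/\beta$ we have $Q_j=o(1)$ and $b(j,\pi_j)=O(\varepsilon)$. In the window $|j-J|\le1/\beta$,*
$$|j-n\pi_j|=O(\beta D),\qquad s_j=\theta+O\big(\beta(|j-J|+1)\big).$$

*Proof.* Write $s_j=\gamma_j-w_j$, where
$$\gamma_j=\varepsilon^{-1}\ln\frac{g_j}{g_{j+1}}=1+o(1),\qquad w_j=-\varepsilon^{-1}\ln\Big(1-\frac{q_j}{1-Q_j}\Big)\ge \frac{q_j}\varepsilon,$$
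$$q_j=Q_{j+1}-Q_j=b(j+1,\pi_{j+1})+\int_{\pi_{j+1}}^{\pi_j}\frac{n-j}{1-\pi}\,b(j,\pi)\,{\rm d}\pi. \tag{9}$$
The quantity $n\pi_j-j$ falls by $1+o(1)$ at each step. Let $j_*$ be the last index at which it is non-negative. Then $j_*\le D$, and by Stirling's formula $b(j_*,\pi_{j_*})$ is of order $D^{-1/2}$, which is much larger than $\varepsilon$. So $s_{j_*-1}<0$. Hence $J$ exists and $J<j_*$.

For $j<J$ we have $w_j<\gamma_j$, so $q_j\le2\varepsilon$. Also $Q_0=b(0,\pi_0)\le e^{-D/2}=o(\varepsilon)$. Therefore $Q_J\le Q_0+2\varepsilon D=o(1)$. Since $w_J\ge1/2$, this gives $Q_{J+1}\ge q_J\ge\varepsilon/4\ge1/n$. The Chernoff bound now yields
$$0\le n\pi_{J+1}-(J+1)\le\sqrt{2D\ln n}=\sqrt2\,\beta D.$$
As $1/\beta\le\beta D$, we obtain $J=(1+o(1))D$, and $|j-n\pi_j|=O(\beta D)$ for $|j-J|\le1/\beta+2$.

In this range each of the two terms in (9) changes by a factor $1+O(\beta)$ per step. Starting from $q_{J-1}\le2\varepsilon$, we get $q_j=O(\varepsilon)$ and $Q_j=Q_J+O(\varepsilon/\beta)=o(1)$. The bound on $b(j,\pi_j)$ follows from $b(j,\pi_j)\le q_{j-1}$. Moreover $w_j=O(1)$ and $w_{j+1}/w_j=1+O(\beta)$, while $\gamma_{j+1}-\gamma_j=O(\varepsilon)$. Thus $s_{j+1}-s_j=O(\beta)$, and $s_J\le\theta<s_{J-1}$ completes the proof. ∎

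In particular $f_j=(1+o(1))e^{-\kappa}/d$ for $0\le j\le J+1/\beta$. Every noise level used below has this form, so $df=(1+o(1))\pi_j$ and $h=\ln d+y_j+o(1)$. By (6),
$$(n-2k)y_j-h=\tfrac12y_j+2(j-k)y_j+o(1). \tag{10}$$
This is the lattice of values of $L$ when $\mu=\delta_{\pi_j}$. It stays at distance about $\kappa/2$ from the interval $[-y_j,0]$.

We next show that the lattice survives fluctuations in the magnitudes of the fields. Fix $j$ in the window and put
$$y=y_j,\qquad t=\frac p{\pi_j},\qquad \Phi(t)=\frac{(t-1)^2}{t+1}=t-3+\frac4{t+1},\qquad \Delta=\ell\big(\max(p,\pi_j/2)\big)-y.$$
We describe the law $\mu$ by two measures of position and one of width, and the noise level by its offset:
$$\rho=\varepsilon^{-1}\ln\frac{\pi(\mu)}{\pi_j},\qquad m=\varepsilon^{-1}\mathbb E\Delta,\qquad V=n\,\mathbb E\Phi(t),\qquad \lambda=\varepsilon^{-1}\ln\frac f{f_j}. \tag{11}$$
Call $\mu$ *narrow* if $|\rho|\le2000$, $V\le2000\kappa$ and $\mathbb P(t<1/2)\le n^{-4}$. The weight of flipped bits whose field lies in or near $[-y,0]$ is measured by
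$$\eta=\mathbb E\,\Gamma(L),\qquad \Gamma(L)=\exp\big(-{\rm dist}(L,[-y,0])\big).$$

**Lemma 2.** *If $\mu$ is narrow, then*
$$m=-\rho+O(V/\kappa)+o(1). \tag{12}$$
*If also $|m|\le1/20$ and $|\lambda|\le5$, then*
$$\mathbb Ee^{-|L|/\kappa}=O(\varepsilon),\qquad n\eta=O(V/\kappa+e^{-\kappa/5}), \tag{13}$$
$$\rho(T_f\mu)=\lambda+o(1),\qquad V(T_f\mu)=O(V/\kappa+e^{-\kappa/5}), \tag{14}$$
$$\mathbb P\big(p'\le\tfrac34\pi_j\big)\le\mathbb P\big(a_2*\cdots*a_d\le\tfrac34\pi_j\big)\le e^{-1/(600\eta)}. \tag{15}$$

*Proof.* Let $k$ be the number of negative signs among $\sigma_1,\dots,\sigma_n$. Define the event
$$\mathcal G=\{k\le j,\ L\ge\kappa/4\}\cup\{k>j,\ L\le-5\kappa/4\}.$$
We first prove (12) and
$$\mathbb P(\mathcal G^c)=O\Big(\frac V{n\kappa}+n^{-3}\Big),\qquad \mathbb Ee^{-|L|/\kappa}=O(\varepsilon),\qquad \mathbb P(k\le j)=Q_j+o(\varepsilon). \tag{16}$$
Replacing $p$ by $\max(p,\pi_j/2)$ changes the law of $(k,L)$ by at most $n^{-3}$ in total variation. It preserves $m$, does not increase $V$, and changes $\rho$ by $o(1)$. So for (12) and (16) we may assume $t\ge1/2$.

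Then $-y\le\Delta\le1$ and $|\Delta|\le2|\ln t|$. Taylor expansion for $t\le2$, and the bound $\Phi(t)\ge(t-1)/3$ for $t\ge2$, give
$$\Delta=-\frac{t-1}{1-\pi_j}+O(\Phi),\qquad \Delta^2=O(\Phi),\qquad (t-1)\Delta=O(\kappa\Phi).$$
The first relation proves (12). The third gives $n\mathbb E[p\Delta]=\pi_j(2\kappa m+O(\kappa V))=o(1)$.

The count $k$ is binomial with parameter $\pi=\pi(\mu)$, and $\mathbb P(k>3D)\le n^{-3}$. By Lemma 1, (8) and the log-concavity of the binomial law,
$$b(k,\pi)\le O(\varepsilon)\,e^{O(\beta)|k-j|},\qquad Q(j,\pi)-Q_j=O(\varepsilon^2D)=o(\varepsilon). \tag{17}$$
The second relation is the last claim of (16).

Now $L=(n-2k)y-h+\sum_l\sigma_l\Delta_l$. Given the signs, the terms of this sum are independent. For $k\le3D$ the sum has conditional mean
$$\frac{n-k}{1-\pi}\,\mathbb E[(1-p)\Delta]-\frac k\pi\,\mathbb E[p\Delta]=2\kappa m+o(1),$$
and conditional variance at most $4n\mathbb E\Delta^2=O(V)$. By (10),
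$$\mathbb E[L\mid k]=\tfrac12y+2(j-k)y+2\kappa m+o(1). \tag{18}$$
Put $W=L-\mathbb E[L\mid k]$. Its centred summands are bounded by $2\kappa$, and $e^x\le1+x+2x^2$ for $|x|\le2$. Hence
$$\mathbb E[\cosh(W/\kappa)-1\mid k]=O(V/\kappa^2). \tag{19}$$

Since $|2\kappa m|\le\kappa/10$, (18) shows that $\mathcal G$ can fail only if $|W|\ge\kappa(1+|k-j|)/20$. Markov's inequality and (19) bound the conditional probability of this by $O(V\kappa^{-2}e^{-|k-j|/20})$. Also $|\mathbb E[L\mid k]|\ge\kappa|k-j|$, so (19) gives $\mathbb E[e^{-|L|/\kappa}\mid k]=O(e^{-|k-j|})$. Summing these two bounds against (17) proves (16).

We return to the original law. On $\mathcal G$ we have
$$\Gamma(L)=O(e^{-\kappa/4})\,e^{-|L|/\kappa},\qquad \big|\min(1,e^{-L})-\mathbf 1_{k>j}\big|\le\Gamma(L).$$
The first bound and (16) prove (13). In particular $\eta$ and $\mathbb P(\mathcal G^c)$ are $O(1/n)=o(\varepsilon)$. The second bound and (4) then give
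$$\mathbb Ea=f\,(1-Q_j+o(\varepsilon))=g_j\,e^{\varepsilon(\lambda+o(1))}. \tag{20}$$
The map $g\mapsto\pi$ in (6) has logarithmic derivative $1+o(1)$ near $g_j$. With (2), this proves the first part of (14).

For the width, apply (4) with $\chi(a)=\min(1,a/\pi_j)$. The integrand on the right is at most $2\Gamma(L)$, so
$$\mathbb E[a\min(1,a/\pi_j)]\le2f\,\mathbb E\Gamma(L)\le3\eta\pi_j/d. \tag{21}$$
Let $\bar a_i=a_i\mathbf 1_{a_i\le\pi_j}$ and $\bar p=\bar a_1*\cdots*\bar a_d$. The operation $*$ is non-decreasing and 1-Lipschitz in each argument on $[0,1/2]$. So (21) and the Efron–Stein inequality [15] give
$$\mathbb E|p'-\bar p|\le d\,\mathbb E(a-\bar a)\le3\eta\pi_j,\qquad {\rm Var}\,\bar p\le d\,\mathbb E\bar a^2\le3\eta\pi_j^2.$$
The function $\Phi$ is 3-Lipschitz and at most $(t-1)^2$. Therefore
$$\mathbb E\Phi(p'/\pi_j)\le12\eta+(3\eta+O(\varepsilon))^2.$$
Since $n\varepsilon^2\le4\kappa^2e^{-\kappa}$, this proves the second part of (14).

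Finally let $\Sigma=\bar a_2+\dots+\bar a_d$, whose mean is $(1+o(1))\pi_j$. Its terms are independent and non-negative. Chernoff's method, with $e^{-x}\le1-x+x^2/2$, gives
$$\mathbb P(\Sigma\le0.8\,\pi_j)\le\exp\Big(-\frac{(0.1\,\pi_j)^2}{2d\,\mathbb E\bar a^2}\Big)\le e^{-1/(600\eta)}.$$
Outside this event, $p'\ge a_2*\cdots*a_d\ge(1-e^{-2\Sigma})/2>\frac34\pi_j$. ∎

The first relation in (14) says that the output position hardly depends on the input position: the recursion is on a flat step. The second says that the width is damped. This suggests the trapping region
$$\mathcal R_j=\{\mu:\ |\rho|\le1/30,\quad V\le1/\kappa,\quad \mathbb P(t<1/2)\le n^{-4}\}.$$
It is compact and convex, and contains $\delta_{\pi_j}$. By (7), different $j$ give disjoint regions.

**Lemma 3.** *Let $j$ be in the window and $|\ln(f/f_j)|\le\varepsilon/40$. Then $\mathcal R_j$ contains exactly one fixed point $\mu_j(f)$. It is stable and attracts all of $\mathcal R_j$.*

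*Proof.* On $\mathcal R_j$, (12) gives $|m|\le1/20$, so Lemma 2 applies with $n\eta=O(\kappa^{-2})$. The bound in (15) is then at most $e^{-4\kappa n}=d^{-4}$. The image of any $\mu\in\mathcal R_j$ thus satisfies
$$|\rho|<1/30,\qquad V<1/\kappa,\qquad \mathbb P(t\le3/4)\le d^{-4}<n^{-4}. \tag{22}$$
The strict inequalities are open conditions, so $T_f$ maps $\mathcal R_j$ into its interior.

For the contraction we use a weighted version of Zolotarev's smooth metric [16]. Let $\omega(p)=1/p$ for $p\ge\pi_j/2$ and $\omega(p)=d^2/p$ otherwise. Let $\mathcal F$ consist of the continuous functions $\phi$ on $[0,1]$ that are $C^2$ on $(0,1)$ and satisfy
$$\phi(p)=\phi(1-p),\qquad |\phi''|\le\omega\ \text{ on }(0,1/2].$$
Set $\|\mu-\nu\|=\sup_{\phi\in\mathcal F}|\mathbb E_\mu\phi-\mathbb E_\nu\phi|$. The family is equicontinuous, since $|\phi'(p)|\le d^2\ln\frac1{2p}$ on $(0,1/2]$. It contains a non-zero multiple of every power of $(1-2p)^2$. Hence this metric induces the weak topology.

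One application of (1) has $nd$ inputs $Y$, all playing the same role. Given $\phi\in\mathcal F$, let $\phi_2(p)$ be the mean of $\phi(p')$ when one input has law $\delta_p$ and the others have a law $\mu\in\mathcal R_j$. Denote this averaging by $\mathbb E_p$. We claim that $2nd\,\phi_2\in\mathcal F$.

At the check, put $z=a_2*\cdots*a_d$ and $\phi_1(a)=\mathbb E\phi(a*z)$. Then $\phi_1''(a)=\mathbb E[(1-2z)^2\phi''(a*z)]$. For $0<a\le1/2$ we have $a*z\ge\max(a,z)$, and $\mathbb P(z<\pi_j/2)\le d^{-4}$. Therefore
$$a^2|\phi_1''(a)|\le2a\min(1,a/\pi_j)+d^{-2}a.$$

At the bit, let $\alpha=1/(1+e^{|X-Y_1|})$ and $Z=p\alpha+(1-p)(1-\alpha)$. Then
$$\phi_2(p)=\mathbb E\Big[Z\,\phi_1\Big(\frac{p\alpha}Z\Big)+(1-Z)\,\phi_1\Big(\frac{p(1-\alpha)}{1-Z}\Big)\Big].$$
This is continuous on $[0,1]$ and invariant under $p\mapsto1-p$. For $U$ and $Z$ affine in $p$,
$$\big(Z\phi_1(U/Z)\big)''=Z\,\phi_1''(U/Z)\,\big((U/Z)'\big)^2.$$
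In both terms the log-odds of the argument of $\phi_1$ differ from those of $p$ by a constant. Hence
$$p^2(1-p)^2\phi_2''(p)=\mathbb E_p\big[a^2(1-a)^2\phi_1''(a)\big].$$
The integrand is bounded, which justifies the differentiation; the case $\alpha=0$ contributes zero. For $p\le1/2$ we obtain
$$|\phi_2''(p)|\le4p^{-2}\,\mathbb E_p\big[2a\min(1,a/\pi_j)+d^{-2}a\big]. \tag{23}$$
Since $\mathbb E_pa=\mathbb E\min(p,\alpha)\le p$, this is at most $12/p$. As $24n\le d$, the claim holds for $p<\pi_j/2$.

Now let $t=p/\pi_j\ge1/2$ and $L_0=Y_2+\dots+Y_n-h$. Then
$$\mathbb E_p\Gamma(L)=(1-p)\,\mathbb E\Gamma(L_0+\ell(p))+p\,\mathbb E\Gamma(L_0-\ell(p)).$$
We compare both terms with the field $L=L_0+Y_1$, where $Y_1$ is drawn using $\mu$. The event $|Y_1-y|\le1$ has probability at least $1/2$ and is independent of $L_0$. The function $\ln\Gamma$ is 1-Lipschitz and $e^{|\ell(p)-y|}\le6t$. So the first term is $O(t\eta)$.

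For the second term use $\Gamma(x)=O(e^{-|x|/\kappa})$. The same comparison, now with a shift of at most $3\kappa$, together with (13), bounds it by $O(p\varepsilon)$. Altogether
$$\mathbb E_p\Gamma(L)=O\big(t(\eta+\pi_j\varepsilon)\big)=o(t/n).$$
The first inequality of (21) also holds for $\mathbb E_p$. Inserting it in (23) gives
$$nd\,|\phi_2''(p)|\le o(1)\,\frac{df\,t}{p^2}+\frac{4n}{dp}=o(1/p),$$
which proves the claim.

For $\mu,\nu\in\mathcal R_j$, the segment $s\mu+(1-s)\nu$ lies in $\mathcal R_j$. Along it, the derivative of the output mean of $\phi$ is $nd\,(\mathbb E_\mu\phi_2-\mathbb E_\nu\phi_2)$, with $\phi_2$ formed at the current point. Hence $\|T_f\mu-T_f\nu\|\le\frac12\|\mu-\nu\|$. Banach's theorem gives the fixed point, and (22) places it in the interior. ∎

These states are selected by simple boundary conditions. If the outermost bits of the cactus are observed with flip probability $g_j$ instead of $f$, the first check fields have law $\delta_{\pi_j}$, and the recursion converges to $\mu_j(f)$.

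*Proof of part (a).* Take $\theta=0$. Lemma 1 gives
$$|\ln(f_j/f_J)|=O\big(\varepsilon\beta(|j-J|+1)^2\big).$$
This is at most $\varepsilon/80$ for $|j-J|\le c_1\beta^{-1/2}=c_1\Omega^{1/4}$, with $c_1$ a small absolute constant. Whenever $|\ln(f/f_J)|<\varepsilon/80$, Lemma 3 provides a stable failure state $\mu_j(f)$ for all these $j$ at once.

At such a state, (2), (20) and (21) give
$$0\le\mathbb Ea-p_b\le\mathbb E[a\mathbf 1_{a>\pi_j/2}]+n^{-4}\mathbb Ea\le4f\eta+n^{-4}\mathbb Ea=o(\varepsilon)\,\mathbb Ea.$$
Thus $|\ln(p_b/g_j)|\le\varepsilon/30$. By (7), the error probabilities of different states are different. ∎

The practical decoder reaches only the most degraded fixed point. To prove (b) we locate that point to within a bounded number of steps of the ladder. We then show that it can never lie at the centre of a step, because a worse state would exist there.

*Proof of part (b).* Take $\theta=1/100$. Then $s_i>1/100$ for all $i<J$. By Lemma 1 there is an absolute $c_2\in(0,1)$ such that $s_i\le1/50$ for $J-c_2/\beta\le i\le J$.

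We first compare with hard decisions, as in [2]. We claim that for $200\le i\le J$ and $f_J\le f\le f_i$, every fixed point $\mu$ satisfies
$$\pi(\mu)\le\pi_{i-200}. \tag{24}$$
For $r\le i-200$ we have $f\le f_re^{-2\varepsilon}$. In particular $\mathbb Ea\le f\le g_0$, so $\pi(\mu)\le\pi_0$. Suppose that $\pi(\mu)\le\pi_r$ for some $r<i-200$. Jensen's inequality gives $\mu\preceq\delta_{\pi_r}$. Also $b(k,\pi_r)\le b(r,\pi_r)=O(\varepsilon)$ for $k\le r$, because $r\le n\pi_r$. So (4) and (10) give
$$\mathbb Ea\le f\big(1-Q_r+O(\varepsilon e^{-\kappa/2})\big)\le g_re^{-2\varepsilon+o(\varepsilon)}\le g_{r+1}.$$
Hence $\pi(\mu)\le\pi_{r+1}$, and (24) follows by induction.

Fix $j$ with $J-c_2/\beta\le j-1$ and $j+201\le J$, and let $I_j=[f_{j+201},f_{j-1}]$. The quantities $t,\rho,m,V,\lambda$ refer to this $j$. On $I_j$ we have $|\lambda|\le5$.

Next we show that $\mu=\mu^{\rm PP}_f$ is narrow for $f\in I_j$. Choose $i$ with $j-1\le i\le j+200$ and $f\in[f_{i+1},f_i]$. The state $\nu=\mu_i(f)$ exists and $\nu\preceq\mu$. Thus
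$$\pi_{i+1}\le\pi(\nu)\le\pi(\mu)\le\pi_{i-200},$$
and $|\rho(\mu)|\le202$. The law $\nu$ has width at most $1/\kappa$ relative to $\pi_i$. As $\Phi$ is 3-Lipschitz, its width relative to $\pi_j$ is at most $1300\kappa$. The function $\Phi(t)-t$ is convex and decreasing, so degradation gives
$$V(\mu)\le V(\nu)+n\,\frac{\pi(\mu)-\pi(\nu)}{\pi_j}\le2000\kappa.$$
In the same way, using (22) for $\nu$ and $\frac23\pi_j\le\frac34\pi_i$,
$$\mathbb P_\mu(t<\tfrac12)\le6\,\mathbb E_\mu(\tfrac23-t)_+\le6\,\mathbb E_\nu(\tfrac23-t)_+\le4d^{-4}\le n^{-4}.$$
So $\mu$ is narrow.

The position $m(\mu_f^{\rm PP})$ has opposite signs at the two ends of $I_j$. At $f=f_{j+201}$, (24) and the convexity of $\ell$ give
$$\mathbb E\Delta\ge\ell(\pi_{j+1}+n^{-4}\pi_j)-y>0.$$
At $f=f_{j-1}$ the state $\mu_j(f)$ exists, and by (12) and (14) it has $m=-s_{j-1}+o(1)$. Continue $\Delta$ to $p<\pi_j/2$ along its tangent instead of as a constant. This produces a convex decreasing function, which exceeds $\Delta$ by at most 2 and only on $\{t<1/2\}$. Degradation therefore gives
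$$m(\mu^{\rm PP}_f)\le m(\mu_j(f))+o(1)<0.$$

Suppose that $f\mapsto\mu^{\rm PP}_f$ were continuous on $I_j$. Then $m(\mu_f^{\rm PP})=0$ at some $f\in I_j$, and Lemma 2 applies to this fixed point. The second part of (14) forces $V=o(1)$. Then (12) gives $\rho=o(1)$, and the first part of (14) gives $\lambda=o(1)$. Consequently
$$|\ln(f/f_{j-1})|\le\varepsilon/50+o(\varepsilon)\le\varepsilon/40.$$
So $\mu_{j-1}(f)$ exists, and its mean is at least $\pi_{j-1}e^{-\varepsilon/30}>\pi(\mu^{\rm PP}_f)$. This is impossible, since $\mu_f^{\rm PP}$ is the most degraded fixed point.

Each $I_j$ therefore contains a discontinuity of $\mu^{\rm PP}_f$. Taking indices 203 apart gives at least $c\,\Omega^{1/2}$ disjoint intervals. They lie above $f_s$, because a failure state already exists at $f_Je^{-\varepsilon/40}$.

It remains to show that $p_b^{\rm PP}$ jumps at each of these points. Let $\mu^-\preceq\mu^+$ be the one-sided limits there. They exist by monotonicity, and they are distinct fixed points of the same map $T_f$. The continuous function
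$$x\mapsto\mathbb E_{\mu^+}\min(x,p)-\mathbb E_{\mu^-}\min(x,p)$$
is non-negative on $[0,1/2]$ and not identically zero. If the field $X$ has full support in the state $\mu^+$, it follows that
$$p_b^+=\mathbb E\min(a^+,p^+)>\mathbb E\min(a^+,p^-)\ge\mathbb E\min(a^-,p^-)=p_b^-,$$
where superscripts indicate the state.

To verify full support, let $\mathcal S_X,\mathcal S_Y\subset\mathbb R$ be the supports of $X$ and $Y$ in that state. Both are non-empty, closed and invariant under a change of sign. The check rule satisfies $e^{-|Y'|}\le\sum_ie^{-|X_i|}$. So from any $v\ge0$ in $\mathcal S_Y$, recursion (1) produces an element of $\mathcal S_Y$ that is at least $h+nv-\ln d$. Since $h>\ln d$, both supports are unbounded.

Feed a check with $u\in\mathcal S_X$ and $d-1$ arbitrarily large elements of $\mathcal S_X$. The outputs converge to $u$, and differ from $u$ if $u\ne0$. Hence $\mathcal S_X\subset\mathcal S_Y$, and $\mathcal S_Y$ contains pairs $v,v+\delta$ with arbitrarily small $\delta>0$. For any $u\in\mathcal S_X$, two applications of the bit rule give
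$$u'=h+u+(v+\delta)+(n-2)v\in\mathcal S_X,\qquad -h+u'-(n-1)v=u+\delta\in\mathcal S_X.$$
A non-empty closed symmetric set with this property for arbitrarily small $\delta$ is all of $\mathbb R$. ∎

In summary, the cactus recursion of [7] does not always have the single bifurcation seen numerically there. Under condition (3) it has at least $c\,\Omega^{1/4}$ coexisting failure states that are stable among symmetric laws, and the error curve of the decoder has at least $c\,\Omega^{1/2}$ jumps. No bound on either number can hold for all regular codes on the BSC, so a uniqueness theorem covering all noise levels must restrict the degrees. Neighbouring states are close, with error probabilities differing by a relative amount of about $2\kappa/C$. We have not computed $A$ or proved matching upper bounds, and the argument says nothing about small degrees such as $(C,K)=(3,6)$, where the single-bifurcation picture may well be correct.
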